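\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citec olor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}\newcommand{\pr}{\mathbb{P}}
\newcommand{\dC}{\mathbb{C}}\newcommand{\dR}{\mathbb{R}}\newcommand{\dD}{\mathbb{D}}
\newcommand{\sE}{\mathsf{E}}\newcommand{\vone}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cY}{\mathcal{Y}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}\newcommand{\eps}{\varepsilon}
\newcommand{\gb}{\beta}\newcommand{\gs}{\sigma}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

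\begin{document}
\title[Lee--Yang zeros under weak external field]{Lee--Yang Zeros of Mean Field Spin Glasses\\ under Weak External Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find, at every temperature, the scale on which the complex-field zeros of the partition function approach the origin in the Ising Sherrington--Kirkpatrick (SK) model with Gaussian couplings. For $0<\gb<1$, the zero set divided by $\pi\sqrt{1-\gb^2}/(\gb\sqrt{8\log N})$ converges locally, in probability, to the half-lines $\{iy:|y|\ge1\}$. In particular, there is no zero-free disc of fixed radius, however high the temperature. The nearest zero is of exact order $N^{-1/3}$ at $\gb=1$ and $N^{-1/2}$ for $\gb>1$, in probability.

This determines the range of the cluster expansion of the log-partition function in powers of $\tanh h$. For $0<\gb<1$, with high probability, it converges at $h=\rho N^{-\alpha}$ for each $\alpha>0$ and diverges at each fixed $h>0$.

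For generic mixed $p$-spin models, a class that excludes the pure SK model, we also identify the limit of the zeros on the scale $N^{-1/2}$. On large regions, the limiting zeros have uniform planar density $(q_*-\int q\,d\mu)/2\pi$, where $\mu$ is the Parisi measure and $q_*$ is the top of its support.
\end{abstract}
\maketitle
\setcounter{tocdepth}{1}\tableofcontents

\section{Introduction and Main Results}

Lee and Yang~\cite{LY52} proposed to read the response of a magnet to an external field from the complex zeros of its partition function. For Ising ferromagnets these zeros are purely imaginary, and their approach to the origin signals a singular response. The Lee--Yang theorem needs nonnegative couplings, so it does not apply to the Sherrington--Kirkpatrick (SK) model. Most of what is known about the zeros of spin glasses in a complex field comes from numerics and from replica or cavity computations.

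The same zeros decide whether the model can be solved by an expansion around zero field. Aizenman, Lebowitz and Ruelle~\cite{ALR87} analyzed the whole high temperature phase at zero field by a cluster expansion, but their method was long regarded as unusable once a field is added. Dey and Wu~\cite{DW} showed that it survives for $h=\rho N^{-\alpha}$ with $\alpha\ge1/4$, where paths join the loops as relevant clusters. They asked why the method should fail in a field, and they posed its extension to $\alpha<1/4$ as their main open problem.

This paper locates the zeros nearest to the origin at all temperatures, and thereby finds the radius of convergence of the expansion in the field. At high temperature, the zeros appear neither at the fluctuation threshold $N^{-1/4}$ nor at a distance of order one. They appear on the scale $(\log N)^{-1/2}$ and are produced by rare sites with an unusually large response to the field. On this scale they line up along the imaginary axis, in spite of the frustration. At and below the critical temperature, the overlap produces zeros on a polynomial scale. For generic mixed models we show that replica symmetry breaking spreads the zeros over the plane, and we compute their density.

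\subsection{Definitions}
\subsubsection{SK model}
Let $\gb>0$ and let $(J_{ij})_{i<j}$ be i.i.d.~standard Gaussian. For $h\in\dC$, set
\[
Z_N(h):=\sum_{\gs\in\{-1,+1\}^N}\exp\Bigl(\frac{\gb}{\sqrt N}\sum_{i<j}J_{ij}\gs_i\gs_j+h\sum_i\gs_i\Bigr),
\qquad d_N:=\min\{|h|:Z_N(h)=0\}.
\]
We write $\la\cdot\ra$ for the Gibbs average at $h=0$ and $R_{12}:=N^{-1}\sum_i\gs^1_i\gs^2_i$ for the overlap. ``With high probability'' (w.h.p.) means with probability tending to one.

With $\hat h=\tanh h$, the cluster representation in~\cite{DW} reads
\begin{equation}\label{eq:cluster}
\hat Z_N:=\frac{Z_N(h)}{(2\cosh h)^N\prod_{e}\cosh(\gb J_e/\sqrt N)}
=\sum_{\Gamma}\hat h^{|\partial\Gamma|}\prod_{e\in\Gamma}\tanh\frac{\gb J_e}{\sqrt N}.
\end{equation}
Here $\Gamma$ runs over the edge sets of the complete graph and $\partial\Gamma$ is the set of vertices of odd degree. By the \emph{cluster expansion in the field} we mean the Taylor series of $\log\hat Z_N$ in $\hat h$.

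\subsubsection{Generic mixed $p$-spin models}
Here the SK interaction is replaced by
\[
\sum_{p\ge2}\gb_pN^{-(p-1)/2}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}\gs_{i_1}\cdots\gs_{i_p},\qquad \sum_p2^p\gb_p^2<\infty,
\]
with i.i.d.~standard Gaussian couplings. The model is \emph{generic} if the constants and the monomials $x^p$ with $\gb_p\ne0$ span a dense subspace of $C[-1,1]$. Let $\mu$ be its Parisi measure and $q_*:=\max\operatorname{supp}\mu$. In a generic model, the off-diagonal overlap array converges in law to the Gram array of i.i.d.~samples from a random probability measure $\nu$ on a Hilbert space~\cite[Chapters 2 and 3]{Pan13}. This measure is the Ruelle cascade with parameter $\mu$. Its support is ultrametric, has nonnegative inner products, and lies on the sphere of radius $\sqrt{q_*}$.

\subsection{Related Results}
Zeros in a complex field were studied numerically for the $\pm J$ model in~\cite{MNH}, by the cavity method on the Bethe lattice in~\cite{MMNOS}, and by the replica method in~\cite{Tak,OT}. For the random energy model they were computed in~\cite{MP}. Several of these works find two-dimensional clouds of zeros that touch the real axis in the glassy phase. The response of the SK model to real fields of order $N^{-1/2}$ was described at the physics level in~\cite{LMW}.

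The rigorous work known to us concerns mainly complex temperature. See~\cite{KK} for the random energy model, \cite{BHLLR} for zero-free regions of mixed $p$-spin models, and the recent preprints~\cite{Z1,Z2}. For real weak fields, \cite{DW} treats the Ising model at high temperature and~\cite{BCLW} the spherical model. At $\gb=1$, Du and Huang~\cite{DH1,DH2} proved that the overlap has scale $N^{-1/3}$ and found its limit law. We know of no earlier determination of the order of $d_N$ in the Ising SK model at any temperature.

\subsection{Main Results}
A heuristic suggests the answer for $\gb<1$. To first order in $h$, site $i$ feels the effective field $ha_i$, where $a_i$ is the total weight of the paths in~\eqref{eq:cluster} that start at $i$. The $a_i$ resemble independent Gaussians with mean $1$ and variance $\gb^2/(1-\gb^2)$. Site $i$ should contribute a factor $\cosh(ha_i)$ to $Z_N$, and this factor has zeros of modulus $\pi/(2|a_i|)$ on the imaginary axis. Accordingly, define
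\[
r_N:=\frac{\pi\sqrt{1-\gb^2}}{\gb\sqrt{8\log N}},\qquad \cS:=\{iy:y\in\dR,\ |y|\ge1\}.
\]

\begin{thm}[Lee--Yang zeros of the SK model]\label{thm:main}
The following holds for the SK model with Gaussian couplings.
\begin{enumerate}[\upshape(a)]
\item \textbf{High temperature regime.} Let $0<\gb<1$. If $\cK\subset\dC\setminus\cS$ is compact, then w.h.p.~$Z_N$ has no zero in $r_N\cK$. If $\mathcal O\subset\dC$ is open and meets $\cS$, then w.h.p.~$Z_N$ has a zero in $r_N\mathcal O$. In particular, $d_N/r_N\to1$ in probability.
\item \textbf{Critical regime.} If $\gb=1$, then $\log(N^{1/3}d_N)$ is tight.
\item \textbf{Low temperature regime.} If $\gb>1$, then $\log(N^{1/2}d_N)$ is tight.
\end{enumerate}
\end{thm}

Since $\hat Z_N$ is a polynomial in $\hat h$, the radius of convergence of its logarithm is the smallest modulus of a root, which is $(1+o(1))d_N$. This gives the following.

\begin{cor}[Range of the cluster expansion]\label{cor}
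In the setting of Theorem~\ref{thm:main}, let $h=\rho N^{-\alpha}$ with $\rho>0$ and $\alpha\ge0$. Put $\alpha_c=0,\ 1/3,\ 1/2$ in the cases (a), (b), (c) respectively. The cluster expansion in the field converges w.h.p.~if $\alpha>\alpha_c$. It diverges w.h.p.~if $\alpha<\alpha_c$ or $\alpha=0$.
\end{cor}

\begin{rem}[Why a fixed field is different]
For $\gb<1$ the series converges throughout the super-critical regime $0<\alpha<1/4$ of~\cite{DW}. Its divergence at a fixed field is caused by a vanishing fraction of the sites. The mechanism recalls the singularities of Griffiths~\cite{Gri}, although the model has no spatial structure. Corollary~\ref{cor} does not exclude other resummations of~\eqref{eq:cluster}.
\end{rem}

For generic models we can describe the zeros on the scale $N^{-1/2}$ in more detail. Given $\nu$, let $g$ be the centered Gaussian field with covariance $\gs\cdot\gs'$, and put
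\[
\Psi(z):=\int e^{zg(\gs)}\,\nu(d\gs),\qquad \Delta:=q_*-\int q\,\mu(dq).
\]

\begin{thm}[Planar density in generic models]\label{thm:generic}
In a generic mixed $p$-spin model, $Z_N(z/\sqrt N)/Z_N(0)$ converges in law to $e^{(1-q_*)z^2/2}\Psi(z)$ for the locally uniform topology. Its zeros converge in law to the zeros $(z_j)$ of $\Psi$. For every compactly supported continuous $F:\dC\to\dR$,
\[
\frac1{L^2}\sum_jF(z_j/L)\longrightarrow\frac{\Delta}{2\pi}\iint F(x+iy)\,dx\,dy\quad\text{in probability as }L\to\infty.
\]
\end{thm}

\begin{rem}[Meaning of the constant]
We have $\Delta>0$ exactly when replica symmetry is broken. In physical terms, $\Delta$ is the equilibrium susceptibility $1-\int q\,d\mu$ minus the single-state susceptibility $1-q_*$.
\end{rem}

\subsection{A word on the proof}
\subsubsection{High temperature case}
When $|h|\asymp r_N$, the terms of $Z_N(h)$ can cancel by a factor $e^{-cN/\log N}$, and the second moment bound of~\cite{DW} is of no use. We solve the Thouless--Anderson--Palmer (TAP) equations~\cite{TAP} in the complex field, factor the TAP free energy out of $Z_N(h)$, and show that the remainder barely depends on $h$.

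Second moments conditional on a TAP solution or a critical point go back to Bolthausen~\cite{Bol} and Subag~\cite{Sub}, and the determinant that appears is familiar from Kac--Rice computations such as~\cite{FMM}. Here the reference measure is complex. We never evaluate the determinant. Instead, the logarithmic Sobolev inequality shows that the conditional law of the couplings has bounded entropy relative to a Gaussian law. This controls the logarithm of the remainder, which is subharmonic in $h$, and a bound uniform in $h$ follows.

The approximation is not available on $\cS$. To find zeros there, we vary the response of one site and show that almost every choice forces a zero.

\subsubsection{Critical and low temperature case}
By gauge symmetry, the uniform field may be replaced by independent random signs. A large zero-free disc then forces a fourth cumulant to be small, in the spirit of Marcinkiewicz's theorem (compare~\cite{MS}). Anti-concentration rules this out. At $\gb=1$ we need a cubic tail bound on the overlap, which we derive by the comparison with the spherical model introduced in~\cite{DH1,DH2}.

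\subsection{Organization of the Paper}
Section~\ref{sec:tap} constructs the complex TAP solution. Sections~\ref{sec:free} and~\ref{sec:exist} prove the two halves of Theorem~\ref{thm:main}(a). Parts (b) and (c) are proved in Section~\ref{sec:low} and Theorem~\ref{thm:generic} in Section~\ref{sec:generic}. Section~\ref{sec:open} lists open questions.

\section{The TAP Equations in a Complex Field}\label{sec:tap}

In Sections~\ref{sec:tap}--\ref{sec:exist} we take $0<\gb<1$ and write
\[
\ell:=\log N,\qquad v:=\gb/\sqrt{1-\gb^2},\qquad r:=r_N,\qquad\text{so that }rv\sqrt{2\ell}=\pi/2.
\]
For complex vectors, $x\cdot y=\sum x_iy_i$ is bilinear, $|x|$ is the Euclidean norm, and $x_S$ is the restriction to $S$. Constants $c,C>0$ and the deterministic rates $o(1)$ may depend on $\gb$ and on fixed sets and cutoff functions, but not on $h$ or the disorder. The arguments of this section and the next are unchanged if $\gb$ is replaced by $\gb+O(1/N)$ and $r$ by $(1+o(1))r$.

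Let $W$ be the GOE matrix with $W_{ij}=J_{ij}/\sqrt N$ and independent diagonal entries of variance $2/N$. We write the interaction as $\frac\gb2\gs\cdot W\gs$. This multiplies $Z_N$ by a positive factor independent of $h$.

\subsection{Linear Response}
Define
\[
G:=(1+\gb^2-\gb W)^{-1},\qquad a:=G\vone.
\]
Call $S\subset[N]$ \emph{sparse} if $|S|\le N\ell^{-1/5}$. Let $\Pi_S$ be the projection onto the span of $\vone$ and $(e_i)_{i\in S}$. With $c_0=(1-\gb)^2/(2\gb)$, put
\[
\Omega:=\bigl\{\|W\|<2+c_0,\ \|\Pi_S(G-1)\Pi_S\|<\ell^{-1/20}\text{ for all sparse }S\bigr\}.
\]
Let $\Omega'$ be the same event with $c_0$ and $\ell^{-1/20}$ halved. On $\Omega$ we have $c\le G\le C$, and $|a_S|=o(\sqrt N)$ for sparse $S$.

\begin{lem}\label{lem:goe}
For large $N$ the following hold.
\begin{enumerate}[\upshape(a)]
\item For deterministic real unit vectors $x,x'$, with probability at least $1-e^{-N^{1/10}}$,
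\[|x\cdot(G-1)x'|+|x\cdot G^2x-1-v^2|\le N^{-2/5}.\]
\item $\pr(\Omega')\ge1-e^{-\sqrt N}$.
\item One can couple $W$ with i.i.d.~standard Gaussians $\xi_i$ so that w.h.p.
\[\max_i|a_i-1-v\xi_i|\le N^{-1/3}.\]
\end{enumerate}
The same is true after deleting one or two rows and the corresponding columns of $W$.
\end{lem}
\begin{proof}
Outside an event of probability $e^{-cN}$ we have $\|W\|<2+c_0/2$. Then $G=\varphi(W)$ for a fixed smooth compactly supported $\varphi$. The semicircle integrals of $\varphi$ and $\varphi^2$ are $1$ and $1+v^2$. By orthogonal invariance, $\E\varphi(W)$ and $\E\varphi(W)^2$ are these multiples of the identity, up to $O(1/N)$. Both matrix functions are Lipschitz in the Hilbert--Schmidt norm. Hence a matrix element deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$. This gives (a). Part (b) follows by a union bound over nets of total size $\exp(CN\ell^{-1/5}\log\ell)$.

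The law of $a$ is invariant under rotations that fix $\vone$. So we may align the components of $a$ and $\xi$ orthogonal to $\vone$. Part (a) determines $a\cdot\vone$ and $|a|$, and (c) follows.
\end{proof}

\subsection{Construction of the Solution}
The TAP equations are
\begin{equation}\label{eq:tap}
y=h\vone+\gb Wm-\gb^2(1-q)m,\qquad m_i=\tanh y_i,\qquad q=m\cdot m/N.
\end{equation}
We first solve a regularized system. Let $\cD\subset\dC$ be a bounded open set that contains the unit disc, is symmetric about both axes, and has no pole of $\tanh$ in its closure. Let $f:\dC\to\dC$ be bounded, Lipschitz, and equal to $\tanh$ on $\cD$. A \emph{weight} is a vector $\chi\in[0,1]^N$ with at most $N\ell^{-1/4}$ entries different from $1$. On the ball $\cY:=\{y\in\dC^N:|y|^2<N\ell^{-1/2}\}$, define
\[
\Phi_\chi(y):=y-\gb Wm+\gb^2(1-q)m,\qquad m_i:=\chi_if(y_i),\qquad q:=m\cdot m/N.
\]
With $n:=m-y$ and $p:=\gb^2qm$, we have
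\begin{equation}\label{eq:GPhi}
G\Phi_\chi(y)=y-(G-1)n-Gp=m-G(n+p).
\end{equation}

\begin{lem}\label{lem:stab}
Let $W\in\Omega$, let $y,y'\in\cY$, and let $\chi,\chi'$ be weights. Put $\zeta:=G(\Phi_\chi(y)-\Phi_{\chi'}(y'))$ and $\Theta:=|\zeta|+|\chi-\chi'|$. Then
\begin{equation}\label{eq:stab}
|y-y'|\le C\Theta,\qquad |y-y'-\zeta|_\infty=o(\Theta).
\end{equation}
For $|h|\le Cr$, the equation $\Phi_\chi(y)=h\vone$ has a unique solution in $\cY$. It satisfies
\begin{equation}\label{eq:l2}
|y-ha|+|m-ha|=o(r\sqrt N).
\end{equation}
\end{lem}
\begin{proof}
Let $S$ consist of one arbitrary site and of all sites where $\chi_i\ne1$, $\chi'_i\ne1$ or $\max(|y_i|,|y'_i|)>\ell^{-1/8}$. This set is sparse. Write $d=y-y'$, $e=n-n'$ and $\Theta'=|d|+|\chi-\chi'|$. The function $\tanh x-x$ has zero derivative at the origin, and $|m|^2+|m'|^2=o(N)$. Hence
\[
|e_{S^c}|+|p-p'|=o(\Theta'),\qquad |e_S|\le C(|d_S|+|\chi-\chi'|).
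\]
By~\eqref{eq:GPhi}, $d-\zeta=(G-1)e+G(p-p')$. Restricting to $S$ and using the definition of $\Omega$, we get $|(d-\zeta)_S|=o(\Theta')$. Substituting this back gives
\begin{equation}\label{eq:stab2}
|d-\zeta|+|e|\le C(|\zeta_S|+|\chi-\chi'|)+o(\Theta').
\end{equation}
Thus $\Theta'\le C\Theta$, and~\eqref{eq:stab} follows.

In particular, $\Phi_\chi$ is bi-Lipschitz on $\cY$, and $\Phi_\chi(0)=0$. By invariance of domain its image contains the ball of radius $c\ell^{-1/4}\sqrt N$, and hence $h\vone$. Finally, \eqref{eq:stab2} with $y'=0$, $\chi'=\chi$ and $\zeta=ha$ gives~\eqref{eq:l2}.
\end{proof}

\begin{prop}\label{prop:tap}
Let $\cU\subset\dC$ be bounded and open. Let $\chi:\dR\to[0,1]$ be Lipschitz, compactly supported and equal to $1$ near $0$, with $\overline\cU\cdot\operatorname{supp}\chi\subset\cD$. Put $\chi_i=\chi(ra_i)$. Then w.h.p.~the solution of $\Phi_\chi(y)=h\vone$ is holomorphic in $h\in r\cU$, satisfies $m_i=\chi_i\tanh y_i$, and
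\[\sup_{h\in r\cU}|y(h)-ha|_\infty=o(1).\]
\end{prop}
\begin{proof}
On $\Omega$, at most $Cr^2|a|^2\le CN/\ell$ of the $\chi_i$ differ from $1$, so $(\chi_i)$ is a weight. Let $a^{(i)},\chi^{(i)},y^{(i)},m^{(i)}$ be the corresponding objects for the minor of $W$ without site $i$, with $q$ still normalized by $N$. By Lemma~\ref{lem:goe}(b), w.h.p.~Lemma~\ref{lem:stab} applies to all these minors. Set $a_i^{(i)}=y^{(i)}_i=m_i^{(i)}=0$ and $\chi_i^{(i)}=1$. If $W_i$ denotes the $i$-th row, then
\begin{equation}\label{eq:loo}
a-a^{(i)}=(1+\gb W_i\cdot a^{(i)})Ge_i,\qquad
\Phi_\chi(y)-\Phi_{\chi^{(i)}}(y^{(i)})=(h+\gb W_i\cdot m^{(i)})e_i.
\end{equation}
The row is independent of the minor, and $m^{(i)}$ is $C\sqrt N$-Lipschitz in $h$. Use~\eqref{eq:l2} and Gaussian tail bounds on an $N^{-3}$-net of values of $h$. W.h.p., for all $i$ and $h$,
\[
r|W_i\cdot a^{(i)}|\le C,\qquad |W_i\cdot(m^{(i)}-ha^{(i)})|=o(r\sqrt\ell)=o(1).
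\]
Therefore $\Theta\le C$ for the pair $(y,\chi)$, $(y^{(i)},\chi^{(i)})$. The second bound in~\eqref{eq:stab} now gives
\[
y_i=G_{ii}(h+\gb W_i\cdot m^{(i)})+o(1)=ha_i+o(1).
\]
In particular $y_i\in\cD$ whenever $\chi_i\neq0$. So $\Phi_\chi$ is holomorphic near $y(h)$, its derivative is invertible by~\eqref{eq:stab}, and $y$ is holomorphic.
\end{proof}

From now on, $\cU:=\{z:|z|<K,\ \operatorname{dist}(z,\cS)>1/K\}$ for a fixed large $K$. The set $\overline\cU\cdot[-\pi/2,\pi/2]$ contains no pole of $\tanh$. We can therefore choose $\chi$ equal to $1$ on a neighborhood of $[-\pi/2,\pi/2]$, together with a suitable $\cD$. By Lemma~\ref{lem:goe}(c), $r|a|_\infty\to\pi/2$ in probability. Hence w.h.p.~all $\chi_i$ equal $1$, and $y(h)\in\cY\cap\cD^N$ solves~\eqref{eq:tap} on $r\cU$.

\subsection{Delocalization}
For a solution $y$ of~\eqref{eq:tap}, let $V\subset\dR^N$ be the span of $\Re m$ and $\Im m$. The equation determines the restriction of $W$ to $V$ from $(y,h)$. Given $C_1$ and $\tau_N\to0$, call $y$ \emph{regular} if
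\begin{itemize}
\item $|y|\le C_1r\sqrt N$, and $|y_i|\le\tau_N$ for all but $N\ell^{-10}$ sites;
\item $\dim V=2$, and $|x|_\infty+|Wx|_\infty\le\ell^2N^{-1/2}$ for all unit vectors $x\in V$.
\end{itemize}

\begin{lem}\label{lem:reg}
Let $\cK\subset\cU\setminus\{0\}$ be compact. For suitable $C_1$ and $\tau_N$, w.h.p.~$y(h)$ is regular for all $h\in r\cK$ with $\Im(h^2)\ne0$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:goe}(c), the empirical moments of $a$ converge to those of $\mathrm N(1,v^2)$, and w.h.p.~$|a_i|\le\ell^{1/4}$ for all but $N\ell^{-10}$ sites. With Proposition~\ref{prop:tap}, this gives the first property. It also gives, with powers taken coordinatewise,
\[
|n+h^3a^3/3|\le o(1)|y-ha|+Cr^5\sqrt N.
\]
Since $|p|\le Cr^3\sqrt N$, the first identity in~\eqref{eq:GPhi} yields $|y-ha|\le Cr^3\sqrt N$. The second then yields, uniformly on $r\cU$,
\[
m(h)=ha+h^3b+o(r^3\sqrt N),\qquad b:=G(v^2a-a^3/3).
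\]
The polynomial $v^2x-x^3/3$ is not constant and $c\le G\le C$. So the Gram matrix of $a/\sqrt N$ and $b/\sqrt N$ has eigenvalues in $[c,C]$.

By uniqueness, $m(h)/h$ is real when $h$ is on either axis. If a holomorphic vector function $F$ is real on both axes, Cauchy's estimate gives $|\Im F(z)|\le C|\Im(z^2)|\sup|F|$ for $z\in\cK$, the supremum being over a neighborhood of $\cK$. Apply this to the error term above. We find that $V$ has the basis
\[
\Re(m/h)=a+o(\sqrt N),\qquad \Im(m/h)/\Im(h^2)=b+o(\sqrt N).
\]
The entries of $m$ and, by~\eqref{eq:tap}, of $Wm$ are bounded. The same estimate, applied to each entry, shows that the basis vectors and their images under $W$ have entries $O(r^{-3})=o(\ell^2)$.
\end{proof}

\section{The Zero-Free Region at High Temperature}\label{sec:free}

\subsection{Factorization}
Let $y$ solve~\eqref{eq:tap}. Write $\sE_m$ for summation over $\gs$ against the complex weights $\prod_i(1+m_i\gs_i)/2$, and put $s:=\gs-m$. Expanding $\gs\cdot W\gs$ around $m$ and using~\eqref{eq:tap}, we obtain the exact identity
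\begin{equation}\label{eq:fact}
Z_N(h)=T(h)X(h),\qquad X(h):=\sE_m[w],
\end{equation}
where
\begin{align*}
T(h)&:=\exp\Bigl(-\frac\gb2m\cdot Wm+\gb^2Nq(1-q)+\frac{\gb^2N}4(1-q)^2\Bigr)\prod_i2\cosh y_i,\\
w&:=\exp\Bigl(\frac\gb2s\cdot Ws+\gb^2(1-q)\,m\cdot s-\frac{\gb^2N}4(1-q)^2\Bigr).
\end{align*}
We will use the relation
\begin{equation}\label{eq:ss}
s\cdot s=N(1-q)-2m\cdot s.
\end{equation}
For Section~\ref{sec:exist} we also need the tensors
\[
Y_k(h):=\frac{\sE_m[w\,e^{-\gb^2m\cdot s/N}s^{\otimes k}]}{\sqrt{k!}\,N^{k/4}},\qquad \|Y\|^2:=\sum_{k\ge0}|Y_k|^2.
\]

\begin{prop}\label{prop:X}
For every compact $\cK\subset\cU$,
\[
\sup_{h\in r\cK}\bigl(|X(h)-X(0)|+|Y_0(h)-X(0)|\bigr)\to0\quad\text{in probability},
\]
and $\sup_{h\in r\cK}\|Y(h)\|$ is tight.
\end{prop}

By~\cite{ALR87}, $X(0)=Z_N(0)/\E Z_N(0)$ converges in law to a lognormal variable. Also $T(h)\ne0$, because $y_i\in\cD$. Since $K$ is arbitrary, Proposition~\ref{prop:X} proves the first assertion of Theorem~\ref{thm:main}(a). The proposition rests on the next two lemmas.

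\subsection{Conditioning on the TAP Solution}
Fix $h\in r\cU$ with $\Im(h^2)\ne0$. Let $\Omega_h$ be the set of $W\in\Omega$ for which~\eqref{eq:tap} has a solution $y\in\cY\cap\cD^N$ with $\dim V=2$. By Lemma~\ref{lem:stab}, this set is open, and the solution is unique and smooth in $W$. Conditioning on $y$ will always include conditioning on $\Omega_h$. Call $y$ \emph{typical} if $\pr(\Omega'\mid y)\ge1/2$. By Markov's inequality,
\begin{equation}\label{eq:atyp}
\pr(W\in\Omega_h,\ y\text{ is not typical})\le2e^{-\sqrt N}.
\end{equation}
Let $P$ be the projection onto $V$ and let $Q=1-P$. The matrices
\[
W_\parallel:=W-QWQ,\qquad M:=\gb W_\parallel-\gb^2P
\]
are functions of $y$. They are supported on $U:=V+WV$, which has dimension at most $4$. Let $\gamma_y$ be the law of $W_\parallel+QW'Q$, where $W'$ is an independent GOE matrix.

\begin{lem}\label{lem:ent}
For almost every typical $y$ and every measurable $F\ge0$,
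\begin{equation}\label{eq:ent}
\E[F(W)1_{\Omega'}\mid y]\le C+\log\int e^F\,d\gamma_y.
\end{equation}
Moreover, $-C\le M\le1-c$.
\end{lem}
\begin{proof}
Let $A=A(W,y)$ be the complex derivative at $y$ of $\Phi:=\Phi_{\vone}$. Along solutions, $A\,dy=\gb\,(dW)m$. Since $\dim V=2$, the real linear map $dW\mapsto(dW)m$ has range $H=\{x:\Im(\bar m\cdot x)=0\}$.

The function $\phi(y)=\Im(\bar m\cdot(\Phi(y)-h\vone))$ does not depend on $W$, because $\bar m\cdot Wm$ is real. At a solution it vanishes and $d\phi=\Im(\bar m\cdot A\,dy)\ne0$. Thus $W\mapsto y$ is a submersion into the hypersurface $\{\phi=0\}$. The map $A$ sends the tangent space of this hypersurface onto $H$, with Jacobian $|\det A|^2|m|/|\nabla\phi|$. So the normal Jacobian of $W\mapsto y$ is $|\det A|^{-2}$ times a function of $y$ alone. The fiber over $y$ is the intersection of $\Omega$ with the affine support of $\gamma_y$. The coarea formula gives
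\[
\pr(dW\mid y)\ \propto\ |\det A|^2\,1_\Omega\,\gamma_y(dW).
\]

On the fiber, $\|A^{-1}\|\le C$ by~\eqref{eq:stab}. Hence the gradient of $\log|\det A|$ in $W$ has Hilbert--Schmidt norm at most $C\sqrt N$. Put
\[
u:=\bigl(1-\sqrt N\operatorname{dist}_{\rm HS}(W,\Omega')\bigr)_+\,|\det A|.
\]
This function is supported in $\Omega$. The Gaussian logarithmic Sobolev inequality gives
\[
\operatorname{Ent}_{\gamma_y}(u^2)\le\frac4N\int|\nabla u|^2d\gamma_y\le C\int_\Omega|\det A|^2d\gamma_y\le2C\int u^2d\gamma_y,
\]
where the last step uses typicality. So the probability measure proportional to $u^2\gamma_y$ has bounded entropy relative to $\gamma_y$. It dominates $\pr(\,\cdot\cap\Omega'\mid y)$, and the entropy inequality yields~\eqref{eq:ent}.

Taking $F=1_{\Omega'}\log(1/\gamma_y(\Omega'))$ in~\eqref{eq:ent} shows that $\gamma_y(\Omega')\ge c$. In particular $\|M\|\le C$. Fix a real unit vector $x$ and set $x'=Px+(1+\gb^2-\gb QW'Q)^{-1}Qx$. By Lemma~\ref{lem:goe}(a) on the range of $Q$, with $\gamma_y$-probability $1-o(1)$,
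\[
|x'|\ge c,\qquad x'\cdot(1+\gb^2-\gb W)x'=1-x\cdot Mx+o(1).
\]
This event meets $\Omega'$, on which $1+\gb^2-\gb W\ge c$. Hence $M\le1-c$.
\end{proof}

\subsection{Second Moment with Complex Weights}
Let $\Pi$ be the projection onto $U$ and let $\delta:=\ell^{-1/10}$. Define $\tilde X(h)$, $\tilde X(0)$ and $\tilde Y(h)$ by restricting the corresponding sums to $|\Pi\gs|\le\delta\sqrt N$.

\begin{lem}\label{lem:2nd}
Uniformly over $h$ and over regular $y$ with $-C\le M\le1-c$,
\[
\int\bigl(|\tilde X(h)-\tilde X(0)|^2+|\tilde Y_0(h)-\tilde X(0)|^2\bigr)d\gamma_y=o(1),\qquad\int\|\tilde Y(h)\|^2d\gamma_y\le C.
\]
\end{lem}
\begin{proof}
Take $m^1,m^2\in\{m,\bar m,0\}$, with the corresponding $q^j,s^j,w^j$, and take $\kappa_0,\kappa_1,\kappa_2\in\{0,1\}$. Let $I$ be the result of applying $\sE_{m^1}\sE_{m^2}$ to
\[
1\{|\Pi\gs^1|,|\Pi\gs^2|\le\delta\sqrt N\}\,
\exp\Bigl(\kappa_0\frac{s^1\cdot s^2}{\sqrt N}-\frac{\gb^2}N\sum_{j=1,2}\kappa_jm^j\cdot s^j\Bigr)\int w^1w^2d\gamma_y.
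\]
After expanding the squares, it suffices to prove that, for a standard Gaussian $\eta_0$,
\begin{equation}\label{eq:I}
I=\det(1-M)^{-1}\,\E e^{(\gb\eta_0+\kappa_0)^2/2}+o(1).
\end{equation}

\emph{Step 1: one site.} For $x^1,x^2\in\dC$ and $u\in\dR$, write $\omega=|x^1|^2+|x^2|^2+u^2$ and
\[
\varphi_i(x^1,x^2,u):=\sE_{m^1}\sE_{m^2}\exp(x^1s^1_i+x^2s_i^2+us_i^1s_i^2).
\]
With $D_j=1-(m_i^j)^2$, near the origin we have
\begin{equation}\label{eq:taylor}
\log\varphi_i=\tfrac12\bigl(D_1(x^1)^2+D_2(x^2)^2+D_1D_2u^2\bigr)+O(\omega^{3/2}).
\end{equation}
Also $|\varphi_i|\le Ce^{C\sqrt\omega}$ everywhere. Hence $|\varphi_i|\le e^{C\omega}$ at every site. If $m_i^1,m_i^2$ and $u$ are $o(1)$, then uniformly in $x^1,x^2$,
\begin{equation}\label{eq:site}
|\varphi_i|\le\exp\bigl(\tfrac12((\Re x^1)^2+(\Re x^2)^2+u^2)+o(1)\omega\bigr).
\end{equation}
For small $\omega$ this follows from~\eqref{eq:taylor}, and for large $\omega$ from the growth bound. In between it follows by continuity from $|\cosh x|\le e^{(\Re x)^2/2}$.

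\emph{Step 2: averaging the disorder.} Put
\begin{align*}
\lambda_0&:=s^1\cdot s^2-s^1\cdot Ps^2=\gs^1\cdot\gs^2-\gs^1\cdot P\gs^2,\\
\lambda_j&:=2m^j\cdot s^j+s^j\cdot Ps^j=|P\gs^j|^2-Nq^j\qquad(j=1,2).
\end{align*}
We have $Qs^j=Q\gs^j$ and, by~\eqref{eq:ss}, $|Q\gs^j|^2=N(1-q^j)-\lambda_j$. Integrating over $W'$ gives
\[
\int w^1w^2d\gamma_y=\exp\Bigl(\frac12\sum_{j=1,2}s^j\cdot(M+\gb^2q^jP)s^j\Bigr)\exp\Bigl(\frac{\gb^2}{4N}(2\lambda_0^2+\lambda_1^2+\lambda_2^2)\Bigr).
\]
With $\eta$ standard Gaussian in $\dR^3$, write the last factor as
\[
\E\exp\Bigl(\frac{\gb}{\sqrt N}\Bigl(\eta_0\lambda_0+\frac{\eta_1\lambda_1+\eta_2\lambda_2}{\sqrt2}\Bigr)\Bigr).
\]

\emph{Step 3: moving the truncation from $\gs$ to $\eta$.} In this step we take absolute values. The weights of $\sE_{m^j}$ are at most $2^{-N}e^{CrN}$ in modulus, and $r\ll\delta^2$.

With the indicator in place, the absolute sum over $\gs^1,\gs^2$ at fixed $\eta$ is at most
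\[\exp\bigl(C\delta^2N+C\delta^2\sqrt N|\eta|+\gb^2\eta_0^2/2\bigr).\]
Since $\gb<1$, the region $|\eta|^2>\delta N$ contributes at most $e^{-c\delta N}$. We discard it.

For $|\eta|^2\le\delta N$ and arbitrary spins, the modulus of the exponential is at most
\[
\exp\Bigl(CrN+\frac{1-c}2\bigl(|\Pi\gs^1|^2+|\Pi\gs^2|^2\bigr)+\frac{\gb\eta_0}{\sqrt N}\gs^1\cdot\gs^2\Bigr).
\]
Linearize the squares by Gaussian vectors in $U$ and apply~\eqref{eq:site} with $m^j=0$. The uniform average of this expression is at most $\exp(CrN+(\gb^2/2+o(1))\eta_0^2)$, and this remains true with $c/2$ in place of $c$. Therefore the spins excluded by the indicator contribute at most $e^{CrN-c'\delta^2N}=o(1)$. We remove the indicator.

\emph{Step 4: factorizing over the sites.} Let $u=(\gb\eta_0+\kappa_0)/\sqrt N=o(1)$. The exponent is now the sum of $\frac12\sum_js^j\cdot Ms^j+u\,s^1\cdot s^2$, a complex quadratic form in $(Ps^1,Ps^2)$ of norm $o(1)$, and a linear form in $(Ps^1,Ps^2)$ of norm $o(1)(1+|\eta|)$.

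Every complex symmetric matrix can be written as $BB^T$ with $\|B\|^2$ equal to its norm. We can thus linearize all the quadratic forms on $U\times U$ by a bounded number of further real standard Gaussians. Let $\Xi$ collect these variables and $\eta$. Then
\[
I=\E\Bigl[1\{|\eta|^2\le\delta N\}\prod_i\varphi_i(x^1_i,x^2_i,u)\Bigr]+o(1),\qquad x^j=(M_+^{1/2}+iM_-^{1/2})\zeta^j+\hat x^j.
\]
Here $\zeta^1,\zeta^2$ are independent standard Gaussians in $U$, and $\hat x^j\in V+iV$ has norm $o(1)(1+|\Xi|)$.

Let $S=\{i:|y_i|>\tau_N\}$. Regularity gives $|Pe_i|+|Me_i|\le C\ell^2N^{-1/2}$. Since $M$ has rank at most $4$,
\[
\max_i|M|_{ii}=o(1),\qquad\sum_{i\in S}|M|_{ii}\le2\Bigl(\sum_{i\in S}|Me_i|^2\Bigr)^{1/2}=o(1).
\]
Hence $|x^j|_\infty+|x^j_S|=o(1)(1+|\Xi|)$. Use~\eqref{eq:site} off $S$ and $|\varphi_i|\le e^{C\omega}$ on $S$. Because $M\le1-c$ and $\gb<1$, the product is bounded by the integrable function $Ce^{(1-c')|\Xi|^2/2}$. On bounded sets of $\Xi$, \eqref{eq:taylor} shows that the product equals
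\[
\exp\bigl(\tfrac12\zeta^1\cdot M\zeta^1+\tfrac12\zeta^2\cdot M\zeta^2+\tfrac12(\gb\eta_0+\kappa_0)^2\bigr)+o(1).
\]
Integrating proves~\eqref{eq:I}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:X}}
By the maximum principle we may assume $0\notin\cK$. Let $\cK'\subset\cU\setminus\{0\}$ be a compact neighborhood of $\cK$.

We first bound the truncation error. The quantity $\E[X(0)^2\la1\{R_{12}\ge t\}\ra]$ is the uniform average of $e^{\gb^2NR_{12}^2/2}1\{R_{12}\ge t\}$, which is at most $Ce^{-cNt^2}$. So w.h.p.
\begin{equation}\label{eq:ov}
X(0)^2\la1\{R_{12}\ge\delta^2/8\}\ra\le e^{-c\delta^4N}.
\end{equation}
Let $x$ be any real unit vector. Two samples from the Gibbs measure conditioned on $x\cdot\gs\ge\delta\sqrt N/2$ have mean overlap at least $\delta^2/4$. They therefore satisfy $R_{12}\ge\delta^2/8$ with probability at least $\delta^2/8$. Apply this to an orthonormal basis of $U$ and its negatives. Then~\eqref{eq:ov} gives $X(0)\la1\{|\Pi\gs|>\delta\sqrt N\}\ra\le e^{-c'\delta^4N}$.

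Since $|T(h)/T(0)|=e^{O(r^2N)}$, each term of $X(h)$ or $Y(h)$ has norm at most $e^{CrN}$ times the corresponding term of $X(0)$. As $r\ll\delta^4$, all truncation errors are at most $1/N$.

Let $\mathcal G\subset\Omega'$ be the high probability event on which~\eqref{eq:ov} and the conclusions of Section~\ref{sec:tap} hold for $\cK'$. Let $\eps_N\to0$, with $\eps_N\ge1/N$, bound the first integral in Lemma~\ref{lem:2nd}. On $\mathcal G$, set
\[
F(z):=\log\Bigl(1+\|Y(rz)\|^2+\frac{|X(rz)-X(0)|^2+|Y_0(rz)-X(0)|^2}{\eps_N}\Bigr).
\]
This function is nonnegative, subharmonic and at most $CN$. It exceeds its truncated version by at most a constant. Fix $z\in\cK'$ off the axes. For typical $y$, apply~\eqref{eq:ent} to the truncated version and use Lemma~\ref{lem:2nd}. For the other $y$, use~\eqref{eq:atyp}. This gives $\E[1_{\mathcal G}F(z)]\le C$. Integrating over $\cK'$ and using the mean value inequality, we get $\E[1_{\mathcal G}\sup_{\cK}F]\le C$. Both assertions follow.\qed

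\section{Existence of Zeros at High Temperature}\label{sec:exist}

We work with $N+1$ spins. The first $N$ form an SK model at inverse temperature $\gb\sqrt{N/(N+1)}$, which we still denote by $\gb$. The objects $W,a,m,T,Y$ refer to that model. Let $g:=(J_{i,N+1})_{i\le N}$.

Fix $t>1$ and $0<\eps<1/4$, and write $\dD(\rho)=\{z:|z-it|<\rho\}$. Let $\mathcal F$ be the event that $Z_{N+1}$ has no zero in $r\dD(4\eps)$. Since $Z_{N+1}$ is even, the second assertion of Theorem~\ref{thm:main}(a) follows once we show that $\pr(\mathcal F)\to0$.

The variable $\theta:=g\cdot a/|a|$ is standard Gaussian. It is independent of $W$ and of the component $g^\perp$ of $g$ orthogonal to $a$. Put
\[
I_N:=[\sqrt{2\ell}/t,\ \sqrt{2\ell}/t+1],\qquad p_N:=\pr(\theta\in I_N)=N^{-1/t^2+o(1)}.
\]

\begin{lem}\label{lem:one}
We have $\pr(\mathcal F,\ \theta\in I_N)=o(p_N)$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
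Define $\theta_i$ in the same way with site $i$ in the role of the last site. Apply Lemma~\ref{lem:goe} and the first identity in~\eqref{eq:loo} to the system of $N+1$ spins. They give $\max_i|\theta_i-\xi_i|=O(N^{-1/3})$ w.h.p. Since $Np_N\to\infty$, w.h.p.~at least $Np_N/2$ of the $\theta_i$ lie in $I_N$. The event $\mathcal F$ is invariant under permutations of the sites. Hence
\[
\pr(\mathcal F)\le o(1)+\frac{2(N+1)}{Np_N}\,\pr(\mathcal F,\ \theta\in I_N)=o(1).\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:one}}
\emph{Step 1: continuing $m$ across $\cS$.} Apply Proposition~\ref{prop:tap} on the disc $|z|<t+2$, with a cutoff $\tilde\chi$ supported in $|x|\le1/(2t+4)$. This is allowed for every $\cD$. It gives a holomorphic $\tilde m(h)$ with $|\tilde m-ha|=o(r\sqrt N)$. By Lemma~\ref{lem:goe}(c), there is $\kappa\in(0,1/6)$, depending only on $t$ and $\tilde\chi$, such that w.h.p.~$\tilde\chi_i\ne1$ for at most $N^{1-6\kappa}$ sites.

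Choose $\delta_1\in(0,\eps/2)$ so that the arcs $\{z\in\partial\dD(2\eps):|\Re z|\le2\delta_1\}$ have harmonic measure at most $\kappa/4$ from every point of $\dD(\eps)$. Then choose $K$ so that $\cU$ contains
\[\cK:=\{z\in\overline{\dD(4\eps)}:|\Re z|\ge\delta_1\}.\]
Lemma~\ref{lem:stab} with $\zeta=0$ gives $|m-\tilde m|\le CN^{1/2-3\kappa}$ on $r\cK$.

Call $W\in\Omega'$ \emph{good} if these facts hold, if $\gb|a|/\sqrt N=v+o(1)$, and if $\|Y(rz)\|\le\ell$ and $|Y_0(rz)|\ge1/\ell$ on a fixed neighborhood of $\cK$. By Proposition~\ref{prop:X}, $W$ is good w.h.p.

\emph{Step 2: adding one spin.} By~\eqref{eq:fact} and~\eqref{eq:ss},
\[
Z_{N+1}(h)=T(h)e^{\gb^2(1-q)/2}\sum_\pm e^{\pm(h+\gb g\cdot m/\sqrt N)}\,B(h,\pm g),
\]
where
\[
B(h,g):=\sE_m\Bigl[w\,e^{-\gb^2m\cdot s/N}\exp\Bigl(\frac{\gb g\cdot s}{\sqrt N}-\frac{\gb^2s\cdot s}{2N}\Bigr)\Bigr].
\]
As a function of $g$, $B$ has mean $Y_0$, and its $k$-th Wiener chaos has $L^2$ norm $(\gb N^{-1/4})^k|Y_k|$. For good $W$, hypercontractivity gives $\|B-Y_0\|_{L^p(g)}\le C_p\ell N^{-1/4}$ for every fixed $p$. By the mean value inequality in $h$, the same bound holds for the supremum over $r\cK$.

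Combining this with Gaussian tail bounds on a net, we see that for good $W$, with $g$-probability $1-O(N^{-2})$,
\begin{gather*}
|g|\le2\sqrt N,\qquad\sup_{r\cK}|B(h,\pm g)-Y_0(h)|\le N^{-1/5},\\
\sup_{r\cK}\frac{|g\cdot(m-\tilde m)|}{\sqrt N}\le N^{-2\kappa},\qquad
\sup_{r\dD(4\eps)}\frac{|g\cdot(\tilde m-ha)|}{\sqrt N}=o(1).
\end{gather*}
Call such $g$ \emph{good}. If $g$ is good and $\theta\in I_N$, then on $\dD(4\eps)$
\[
u(z):=rz+\gb g\cdot\tilde m(rz)/\sqrt N=\pi z/(2t)+o(1).
\]
Moreover,
\begin{equation}\label{eq:cav}
Z_{N+1}(rz)=\Lambda(z)\bigl(\cosh u(z)+O(N^{-\kappa})\bigr),\qquad z\in\cK,
\end{equation}
where $\Lambda=2Te^{\gb^2(1-q)/2}Y_0$ does not depend on $g$. On $\cK$ we have $|\Lambda|\ge e^{-CN}$ and $|\cosh u|\ge c$.

\emph{Step 3: comparing two values of $\theta$.} Fix a good $W$ and fix $g^\perp$. Suppose that $\theta',\theta''\in I_N$ both give good vectors $g$ for which $\mathcal F$ occurs. Denote the corresponding functions of $z$ by $Z^{(1)},u_1$ and $Z^{(2)},u_2$.

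Each $\log|Z^{(j)}|$ is harmonic and at most $CN$ on $\dD(4\eps)$. By~\eqref{eq:cav} it is at least $-CN$ at $it+2\eps$. Harnack's inequality then bounds $L:=\frac{d}{dz}\log(Z^{(1)}/Z^{(2)})$ by $CN$ on $\overline{\dD(2\eps)}$. Consider
\[
F:=\bigl(L-u_1'\tanh u_1+u_2'\tanh u_2\bigr)\cosh u_1\cosh u_2.
\]
This function is holomorphic and bounded by $CN$ on $\overline{\dD(2\eps)}$. By~\eqref{eq:cav} and Cauchy's estimate, it is $O(N^{-\kappa})$ on the part where $|\Re z|\ge2\delta_1$. Since $\log|F|$ is subharmonic, our choice of $\delta_1$ gives $|F|\le N^{-\kappa/2}$ on $\dD(\eps)$ for large $N$.

By Rouch\'e's theorem, $u_1(z_1)=i\pi/2$ at some $z_1=it+o(1)$. At this point $|F|=|u_1'|\,|\sinh(u_1-u_2)|$. We also have $u_1'(z_1)=\pi/(2t)+o(1)$ and
\[
u_1(z)-u_2(z)=(\theta'-\theta'')\frac{\gb\,a\cdot\tilde m(rz)}{|a|\sqrt N}=(\theta'-\theta'')\,r\,(vz+o(1)).
\]
It follows that $|\theta'-\theta''|\le N^{-\kappa/3}$.

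So, given a good $W$ and $g^\perp$, the values $\theta\in I_N$ for which $g$ is good and $\mathcal F$ occurs form a set of diameter at most $N^{-\kappa/3}$. The Gaussian density on $I_N$ is at most $C\sqrt\ell\,p_N$. Therefore
\[
\pr(\mathcal F,\ \theta\in I_N)\le C\sqrt\ell\,N^{-\kappa/3}p_N+\pr(W\text{ is not good})\,p_N+O(N^{-2})=o(p_N).\qquad\qed
\]

\section{Critical and Low Temperature}\label{sec:low}

\subsection{From Overlaps to Zeros}
Let $\eps_1,\dots,\eps_N$ be uniform signs independent of the disorder. Since $(\eps_i\eps_jJ_{ij})$ has the law of $(J_{ij})$, we have the identity in law of random entire functions
\begin{equation}\label{eq:gauge}
\frac{Z_N(h)}{Z_N(0)}\overset{d}=\la e^{h\,\eps\cdot\gs}\ra=(\cosh h)^N\Bigl\la\prod_i(1+\eps_i\gs_i\tanh h)\Bigr\ra.
\end{equation}

\begin{lem}\label{lem:gauge}
Let $0<q_N\le1$ with $Nq_N^2\to\infty$, and put $\bar R=R_{12}/q_N$. Suppose that for every $\eta>0$ there is $K\ge1$ such that, for each fixed $\lambda\ge1$,
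\begin{equation}\label{eq:hyp}
\liminf_{N\to\infty}\pr\bigl(\la\bar R^2\ra\ge1/K,\ \la e^{\lambda|\bar R|}\ra\le e^{K\lambda^{3/2}}\bigr)\ge1-\eta.
\end{equation}
Then $\log(\sqrt{Nq_N}\,d_N)$ is tight.
\end{lem}
\begin{proof}
By~\eqref{eq:gauge}, we must bound from both sides the smallest root of the even polynomial
\[
F(z):=\Bigl\la\prod_i\Bigl(1+\frac{z\eps_i\gs_i}{\sqrt{Nq_N}}\Bigr)\Bigr\ra=\sum_kF_kz^k.
\]
Each $F_k$ is multilinear and homogeneous of degree $k$ in $\eps$. For $0\le\lambda\le Nq_N$,
\begin{equation}\label{eq:F2}
\sum_k\lambda^k\,\E_\eps F_k^2=\Bigl\la\prod_i\Bigl(1+\frac{\lambda\gs_i^1\gs_i^2}{Nq_N}\Bigr)\Bigr\ra\le\la e^{\lambda\bar R}\ra.
\end{equation}
Fix a large $L$ and a realization of the disorder in the events of~\eqref{eq:hyp} for $\lambda=1$ and $\lambda=4L^2$. On $|z|\le1/L$ we have $|F-1|^2\le2L^{-2}\sum_kF_k^2$. So this disc contains a root with probability at most $2e^KL^{-2}$.

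For the other direction, $\sup_{|z|\le L}|F|^2\le2\sum_k(2L)^{2k}F_k^2$. By~\eqref{eq:F2}, $\log|F|\le5KL^3$ on this disc with probability at least $1-2e^{-2KL^3}$. If moreover $F$ has no root there, Carath\'eodory's inequality for the fourth Taylor coefficient of $\log F$ gives
\begin{equation}\label{eq:k4}
|F_4-F_2^2/2|\le10K/L.
\end{equation}

The computation in~\eqref{eq:F2} also bounds the influence of each $\eps_i$ on $F_2$ and $F_4$ by $e\la e^{\bar R}\ra/(Nq_N)=o(1)$. Apply the invariance principle~\cite{MOO} to linear combinations of $F_2$ and $F_4$. It shows that replacing the signs by standard Gaussians does not change the subsequential limit laws of $(F_2,F_4)$. With Gaussian inputs, $F_4-F_2^2/2$ is a polynomial of degree $4$ with mean
\[
-\tfrac12\E_\eps F_2^2=-\tfrac14\bigl(\la\bar R^2\ra-(Nq_N^2)^{-1}\bigr)\le-1/(5K).
\]
The Carbery--Wright inequality~\cite{CW} states that $\pr(|p|\le u)\le C(u/\E|p|)^{1/4}$ for Gaussian polynomials $p$ of degree $4$. So~\eqref{eq:k4} has probability at most $C(K^2/L)^{1/4}+o(1)$. Let $L\to\infty$ and then $\eta\to0$.
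\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}
Take $q_N=1$. It suffices to show that $\pr(\la R_{12}^2\ra\le\delta_N)\to0$ whenever $\delta_N\to0$.

For $\gb>1$, $\E\la R_{12}^2\ra$ converges to the second moment $\kappa$ of the Parisi measure~\cite{Tal}, and $\kappa>0$ by~\cite{Ton}. The Ghirlanda--Guerra identities for the squared overlap hold in the SK model without perturbation~\cite{Pan10}. That is, for any subsequential limit of the overlap array and any bounded measurable function $F$ of the overlaps of $n$ replicas,
\[
n\,\E[FR_{1,n+1}^2]=\kappa\,\E F+\sum_{l=2}^n\E[FR_{1l}^2].
\]
Let $A_n$ be the event that $R_{ll'}=0$ for all $l<l'\le n$. Taking $F=1_{A_n}$ gives $\pr(A_n\setminus A_{n+1})\ge\kappa\pr(A_n)/n$. Hence $\pr(A_n)\to0$. Along the subsequence, $\limsup\pr(\la R_{12}^2\ra\le\delta_N)\le\pr(A_n)$ for every $n$, which proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}
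Let $\gb=1$ and $\bar R=N^{1/3}R_{12}$. We verify~\eqref{eq:hyp} by the method of Du and Huang~\cite{DH1,DH2}. We give the details because we need the growth in $\lambda$.

\emph{Step 1: the spectrum.} Write the eigenvalues of $W$ as $2-x_jN^{-2/3}$ with $x_1\le x_2\le\cdots$. Let $\cN(s)=\#\{j:x_j\le s\}$, and let $n(s)\le Cs_+^{3/2}$ be $N$ times the semicircle mass of $[2-sN^{-2/3},\infty)$. Then
\[
\E(\cN(s)-n(s))^2\le C(1+s)^{3/2},\qquad s\ge0.
\]
Indeed, for the GUE the mean count is $n(s)+O(1)$ by~\cite{GT}, and the variance is at most the mean because the process is determinantal. By~\cite{FR} and interlacing, the GUE count can be coupled within $O(1)$ of the average of two independent GOE counts.

Also $x_1$ is tight~\cite{TW}. So for $K_0$ large, the following event has probability as close to one as we wish:
\[
x_1\ge-K_0,\qquad|\cN(2^k)-n(2^k)|\le K_02^k\ \ (k\ge0),\qquad\int_0^\infty\frac{|\cN(s)-n(s)|}{(1+s)^2}ds\le K_0.
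\]
We work on this event, with constants depending on $K_0$. Then $\cN(s)\le C(1+s_+)^{3/2}$, and each fixed $x_j$ is bounded. For fixed $t\ge2K_0$ put $b_j=t+x_j$. The Stieltjes transform of the semicircle law gives
\[
\sum_jb_j^{-1}=N^{1/3}-\sqrt t+O(1),\qquad\sum_jb_j^{-2}\le Ct^{-1/2},
\]
for large $N$, with constants independent of $t$. Choose $t$ so that $3\le N^{1/3}-\sum b_j^{-1}\le C$ and $\sum b_j^{-2}\le1$.

\emph{Step 2: the sphere.} Let $\la\cdot\ra_{\rm s}$ be the Gibbs average for the same Hamiltonian on the sphere of radius $\sqrt N$. In the eigenbasis, $u=N^{-1/3}\gs$ has the law of independent $\mathrm N(0,1/b_j)$ variables conditioned on $|u|^2=N^{1/3}$. Moreover $\bar R=u\cdot u'$.

Let $p$ be the unconditioned density of $|u|^2$ at $N^{1/3}$. By Chebyshev's inequality, $N^{1/3}-\sum_{j\ge2}u_j^2\in[1,C]$ with probability at least $1/2$. The density of $u_1^2$ is bounded below on this interval, so $p\ge c$.

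For $\lambda\ge1$, tilt the unconditioned pair by $\exp(\lambda u\cdot u'-\lambda|u|^2-\lambda|u'|^2)$. This gives
\[
\la e^{\lambda\bar R}\ra_{\rm s}=\frac{p_\lambda}{p^2}\,e^{2\lambda N^{1/3}}\prod_j\bigl[(1+\lambda/b_j)(1+3\lambda/b_j)\bigr]^{-1/2},
\]
where $p_\lambda$ is the tilted density of $(|u|^2,|u'|^2)$ at $(N^{1/3},N^{1/3})$. If a planar vector has density at most $D$, its squared norm has density at most $\pi D$. Applying this to the first two coordinates of $u'$, and then of $u$ given $u'$, we get $p_\lambda\le C\lambda^2$. Also $\log(1+x)\ge x-\min(x,x^2)$ for $x\ge0$, and $\sum_j\min(\lambda/b_j,\lambda^2/b_j^2)\le C\lambda^{3/2}$. Hence
\begin{equation}\label{eq:sph}
\la e^{\lambda|\bar R|}\ra_{\rm s}\le e^{C\lambda^{3/2}}\quad(\lambda\ge1),\qquad\text{and so}\qquad\la1\{|\bar R|>x\}\ra_{\rm s}\le Ce^{-cx^3}.
\end{equation}

The same density bound, applied to two other coordinates, gives $\la1\{|u_j|\le x\}\ra_{\rm s}\le C_jx$. The signs of the $u_j$ are independent and uniform given their moduli. The Erd\H os--Littlewood--Offord inequality therefore gives, for every fixed $k$,
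\begin{equation}\label{eq:small}
\la1\{|\bar R|\le x\}\ra_{\rm s}\le Ck^{-1/2}+C_k\sqrt x.
\end{equation}

\emph{Step 3: from the sphere to the cube.} Let $Z_{\rm c}$ and $Z_{\rm s}$ be the averages of $e^{\gs\cdot W\gs/2}$ over the cube and the sphere. Let $\E'$ denote expectation given the spectrum, so that $\E'Z_{\rm c}=Z_{\rm s}$. For orthonormal $e,e'$, the function
\[
k(q):=\E'\exp\bigl(\tfrac N2((1+q)\,e\cdot We+(1-q)\,e'\cdot We')\bigr)
\]
is convex. Let $\pi_N$ and $\varrho_N\propto(1-q^2)^{(N-3)/2}$ be the mass function and the density of the overlap of two uniform points of the cube and of the sphere. For $F\ge0$,
\[
\E'[Z_{\rm c}^2\la F(R_{12})\ra]=\sum_q\pi_N(q)k(q)F(q),\qquad Z_{\rm s}^2\la F(R_{12})\ra_{\rm s}=\int\varrho_NkF\,dq.
\]
By convexity, $k(q)$ is at most the average of $k(q')$ over $|q'-q|\le1/N$. For such $q'$, Stirling's formula gives
\[
\frac{N\pi_N(q)}{2\varrho_N(q')}\le\begin{cases}1+o(1),&|q|\le N^{-3/10},\\ Ce^{N(q')^4},&|q|\le1/2.\end{cases}
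\]
Note that $NR_{12}^4=|R_{12}|\,|\bar R|^3$. For a small constant $q_0$, the range $N^{-3/10}<|q|\le q_0$ is thus negligible by~\eqref{eq:sph}, even with a factor $e^{\lambda|\bar R|}$.

The range $|q|>q_0$ contributes at most $e^{N/2-Nq_0^4/12+o(N)}$ in unconditional expectation. On the other hand, $N^{-1}\log Z_{\rm c}\to1/4$ in probability, by~\cite{ALR87} and continuity in $\gb$. Markov's inequality then gives $Z_{\rm s}\ge e^{N/4-o(N)}$ w.h.p., so this range is negligible too. Up to errors that vanish in probability, we obtain
\[
\E'[Z_{\rm c}^2\la F(\bar R)\ra]/Z_{\rm s}^2\le\Bigl\la\sup_{|x-\bar R|\le N^{-2/3}}F(x)\Bigr\ra_{\rm s}+o(1)
\]
for each of $F=1$, $F(x)=e^{\lambda|x|}$ and $F=1_{[-x_0,x_0]}$.

The first choice shows that $Z_{\rm c}/Z_{\rm s}\to1$ in probability. By Markov's inequality and~\eqref{eq:sph}, the second gives the upper bound in~\eqref{eq:hyp} with $K$ independent of $\lambda$. By~\eqref{eq:small}, the third gives $\la\bar R^2\ra\ge x_0^2/2$ with probability close to one when $x_0$ is small. Lemma~\ref{lem:gauge} with $q_N=N^{-1/3}$ completes the proof.\qed

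\section{Extension to Generic Mixed $p$-spin Models}\label{sec:generic}

We prove Theorem~\ref{thm:generic}.

\subsection{The Limit Function}
The identity~\eqref{eq:gauge} holds for mixed models as well. Given the replicas, the variables $\eps\cdot\gs^l/\sqrt N$ are asymptotically Gaussian with covariance $(R_{ll'})$. This exchangeable sequence therefore converges in law to $(g(\gs^l)+\sqrt{1-q_*}\,\eta_l)_l$, where the $\gs^l$ are sampled from $\nu$ and the $\eta_l$ are i.i.d.~standard Gaussian. Hence its directing random measure converges in law. The bound $\E\la e^{x\eps\cdot\gs/\sqrt N}\ra\le e^{x^2/2}$ for real $x$ upgrades this to locally uniform convergence of Laplace transforms. Hurwitz's theorem gives the convergence of the zeros.

\subsection{Growth in the Real Direction}
If $q_*=0$, then $\Psi\equiv1$ and there is nothing to prove, so assume $q_*>0$. Let $\varpi$ be the image of $\nu$ under $g$. We use the Bolthausen--Sznitman invariance of the cascade~\cite{BS,Pan12}: for real $x$, the probability measure proportional to $e^{xu}\varpi(du)$, translated by $-x\Delta$, has the same law as $\varpi$. For finitely supported $\mu$, the tilt shifts the Gaussian increment between levels $q_{j-1}$ and $q_j$ by $x\mu([0,q_{j-1}])(q_j-q_{j-1})$, and these shifts add up to $x\Delta$. The general case follows by approximating $\mu$, using the continuity argument of the previous subsection.

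The mean of the tilted measure is $(\log\Psi)'(x)$, and its characteristic function is $\Psi(x+iy)/\Psi(x)$. Therefore
\begin{equation}\label{eq:stat}
\E\bigl|\log\Psi(x)-\Delta x^2/2\bigr|\le|x|,\qquad|\Psi(x+iy)|/\Psi(x)\overset d=|\Psi(iy)|\le1.
\end{equation}

\subsection{No Gaussian Decay in the Imaginary Direction}
Let $\mathsf y$ be an independent uniform point of $[-1,1]$. We claim that
\begin{equation}\label{eq:imag}
L^{-2}\log|\Psi(iL\mathsf y)|\to0\quad\text{in probability as }L\to\infty.
\end{equation}
Fix $0<\eta<q_*$, put $q=q_*-\eta$, and condition on $\nu$. By ultrametricity, $\gs\cdot\gs'\ge u$ is an equivalence relation on the support for each $u\le q_*$. So $\min(\gs\cdot\gs',q)$ and $(\gs\cdot\gs'-q)_+$ are covariance kernels. Realize $g=g_1+g_2$ with independent fields that have these covariances. On each class of the relation at level $q$, $g_1$ is constant. The restrictions of $g_2$ to different classes are independent.

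Fix one class $B$. Resample $g_2$ on $B$ and call the resulting function $\tilde\Psi$. Let $D=\Psi-\tilde\Psi$. Then $D'(0)$ is Gaussian with variance $2\iint_{B^2}(\gs\cdot\gs'-q)_+\,d\nu\,d\nu>0$, so almost surely $D\not\equiv0$. Since $g_2$ has variance $\eta$ and $|zg_2|\le\eta|z|^2+g_2^2/(4\eta)$, almost surely
\[
\log|D(z)|\le\eta|z|^2+O(1+|z|).
\]
Suppose that a subharmonic function is at most $A$ on $|z|<4$ and at least $-A$ somewhere in the unit disc. By the Riesz representation, its $L^1$ norm on the segment $[-i,i]$ is at most an absolute constant times $A$. For large $L$, this applies to $L^{-2}\log|D(Lz)|$ with $A=17\eta$.

The functions $\Psi$ and $\tilde\Psi$ are conditionally i.i.d., so Jensen's and Markov's inequalities give
\[
\pr\bigl(|\Psi(iL\mathsf y)|\le\tfrac12e^{-\sqrt\eta L^2}\bigr)^2\le\pr\bigl(|D(iL\mathsf y)|\le e^{-\sqrt\eta L^2}\bigr)\le C\sqrt\eta+o(1).
\]
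Letting $\eta\to0$ proves~\eqref{eq:imag}.

\subsection{Proof of Theorem~\ref{thm:generic}}
Let $u_L(z)=L^{-2}\log|\Psi(Lz)|$. By~\eqref{eq:stat} and~\eqref{eq:imag}, $u_L$ converges in probability, locally in measure, to $\Delta(\Re z)^2/2$. The $u_L$ are subharmonic and vanish at $0$. They are almost surely locally bounded above, uniformly in $L\ge1$, because $|\Psi(z)|\le e^{|z|^2}\int e^{g^2/4}d\nu$. Such a family is precompact in $L^1_{\rm loc}$~\cite[Theorem 4.1.9]{Hor}. Hence the convergence holds in $L^1_{\rm loc}$, and the Laplacians converge vaguely, in probability. The Laplacian of $u_L$ is $2\pi L^{-2}\sum_j\delta_{z_j/L}$. That of the limit is $\Delta$ times Lebesgue measure.\qed

\section{Further Questions}\label{sec:open}

\subsection{Statistics of the first zeros}
For $\gb<1$, the heuristic before Theorem~\ref{thm:main} suggests that the first zeros lie exactly on the imaginary axis and form a Poisson process, with Gumbel fluctuations for $d_N$. A proof would need the TAP approximation close to the poles of $\tanh$.

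\subsection{Planar density in the pure SK model}
We expect the density in Theorem~\ref{thm:generic} to hold for the pure SK model, and on all scales $N^{-1/2}\ll|h|\ll1$. Our argument uses the cascade structure and reaches only large multiples of $N^{-1/2}$.

\subsection{Zeros near a nonzero field}
The rare-site mechanism should also operate near every real $h_0\ne0$. We conjecture that the distance from $h_0$ to the nearest zero changes from order $(\log N)^{-1/2}$ to order $N^{-1/2}$ across the de Almeida--Thouless line.

\subsection{General disorder}
The representation~\eqref{eq:cluster} and Lemma~\ref{lem:gauge} hold for all symmetric coupling laws, whereas Lemma~\ref{lem:ent} is Gaussian. It would be interesting to know which moment condition makes the constant in $r_N$ universal.

\end{document}
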